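\documentclass[reqno, 12pt]{amsart}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsfonts, amssymb, amsmath, amsthm}

\def\R{\mathbb R}
\def\A{\mathcal A}
\def\X{\mathcal X}
\def\ii{\mathrm i}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title[Two replicates suffice]{Two replicates suffice: universally consistent estimation of thresholds and baseline regions in dose-response and regression settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the set on which a regression function is at its baseline value. For a threshold on the line, Mallik, Sen, Banerjee and Michailidis proved consistency when the number of replicates per dose tends to infinity. We show that two replicates are enough, for an arbitrary measurable regression function, an arbitrary baseline region and an arbitrary design distribution, in any dimension. Under their moment assumptions one replicate is not enough, even for a threshold, and neither of the two other hypotheses of our theorem can be dropped. When the errors are independent of the covariates, a second procedure recovers every baseline region from single responses, although the errors have an unknown law, need have no moments and may form any stationary sequence. For heteroscedastic errors and single responses, we characterize the families of regions that can be recovered by an estimator which asymptotically makes no false inclusions.
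\end{abstract}

\maketitle

\section{Introduction}
Many experiments are run to find out where a response leaves its resting level. A toxicologist wants to know which doses do no harm, and a pharmacologist which doses have no effect. With a single agent these doses usually form an interval, whose endpoint is called the threshold. With several interacting agents, or when the covariate describes a subject or a position in an image, they form a region about whose shape little is known beforehand. In either case, a measurement can seldom be repeated more than a few times.

In the model $Y=\mu(X)+\epsilon$, let $\tau_0$ be the lowest level of $\mu$, and call $S^0=\{x:\mu(x)=\tau_0\}$ the baseline region. The \emph{threshold model} is the case $X\in[0,1]$ and $S^0=[0,d^0]$, with $0<d^0<1$. \citet{MSBM11} estimated $d^0$ from $m$ responses at each of $n$ random covariate values, by fitting a stump to $p$-values. Their Theorem 1 gives consistency in probability with no condition on the way in which $\mu$ leaves its baseline. It assumes that $\mu$ is continuous, or at least bounded and continuous almost everywhere, that the design density is continuous and positive, and that the conditional variances are finite. It also requires $m\to\infty$ and an estimator of $\tau_0$ with error $o_p(m^{-1/2})$. They supply such an estimator when a stretch of the baseline is known, and also for homoscedastic errors when $\mu$ has no further flat stretch. They treat fixed $m$ by smoothing, under stronger moment conditions, and they close by proposing an extension to baseline regions in higher dimensions.

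Later work has kept a prescribed shape for $S^0$. At a cusp of order $p$, \citet{MBS13} obtained the optimal rate $n^{-1/(2p+1)}$ and a limit distribution; see \citet{MSBM16} for replicated designs. Other estimators of a threshold on the line are given by \citet{VD15} for locally stationary series, by \citet{KLCW24} for irregular signals separated from the baseline, and by \citet{HNS26} for continuous regression functions with a known baseline. \citet{MBW13} treat convex regions, with extensions to other prescribed classes, and need either $m\to\infty$ or a Lipschitz regression function. In the related problem of density level sets, \citet{RV09} allow a flat part at the level of interest by means of an offset tuned to a known H\"older smoothness.

The function $\mu$ itself can be estimated consistently without any regularity \citep{S77}. This paper determines when the same is true of $S^0$. The results are as follows.
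\begin{enumerate}
\item With $m\ge2$, every baseline region of every measurable $\mu$ can be estimated consistently, for any design distribution and heteroscedastic errors (Theorem~\ref{th:one}). We need slightly more than a conditional first moment, and an estimator that approaches $\tau_0$ from above at any rate. If the moment is integrable, we construct such an estimator and the convergence is almost sure (Theorem~\ref{th:tau}).
\item None of these three hypotheses can be removed, even in the threshold model with continuous $\mu$ (Theorem~\ref{th:no}). Under the moment assumptions of Theorem 1 of \citet{MSBM11}, the least number of replicates that permits consistency is therefore exactly two.
\item With $m=1$ and errors independent of the covariates, every baseline region can again be recovered, with no moments, no mixing condition and no estimate of $\tau_0$ (Theorem~\ref{th:two}).
\item With $m=1$ and heteroscedastic errors this fails, even for binary responses. A family of regions can be recovered, by an estimator that asymptotically makes no false inclusions, if and only if the Lebesgue density theorem holds on the family at a common rate (Theorem~\ref{th:iff}).
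\end{enumerate}

A consistent estimate $\hat\mu$ does not solve the problem. In $\{x:\hat\mu(x)\le\tau_0+\eta_n\}$, the offset $\eta_n$ must tend to zero and yet exceed the smoothing bias on $S^0$. If $S^0$ is riddled with small holes on which $\mu>\tau_0$, this bias can vanish arbitrarily slowly. We therefore do not test whether a local average of $\mu$ equals $\tau_0$. We test whether $\mu$ equals $\tau_0$ on \emph{most} of a neighborhood. At almost every point of $S^0$ this hypothesis is exactly true once the neighborhood is small enough, so there is no smoothing bias to bound.

Several ingredients have precedents. \citet{JTDM24} combine paired responses with Chebyshev's inequality to obtain distribution-free intervals for a conditional probability, which escape the impossibility theorem of \citet{B20}; \citet{LB21} exploit repeated covariate values to a similar end. These are the closest antecedents of our first method. Their guarantees concern average coverage, and do not address recovery of the set where $\mu$ equals a given level. Intersecting intervals comes from \citet{L90} and \citet{GN97}. Deciding an exact hypothesis in the limit goes back to \citet{C73} and \citet{DP94}, and our negative results combine a category argument, as in the latter paper, with the remote atoms of \citet{BS56}. Fourier methods were used to estimate a null proportion under Gaussian noise by \citet{J08}, and analytic continuation to remove an unknown noise law by \citet{GLL22}.

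\section{Formulation and Methodology}
\subsection{Problem Formulation}
Let $X_1,X_2,\ldots$ be independent with an arbitrary unknown law $\Pi$ on a standard Borel space $\X$, for example a Borel subset of $\R^q$. We observe
\begin{equation}\label{eq:model}
Y_{ij}=\mu(X_i)+\epsilon_{ij}\quad(i=1,\ldots,n;\ j=1,\ldots,m),
\end{equation}
where $m$ may depend on $n$ in any way. The function $\mu$ is measurable, $\tau_0=\operatorname{ess\,inf}\mu$ is finite, and $S^0=\{x:\mu(x)=\tau_0\}$ may have any probability, including zero. Except in Sections~\ref{sec:m2} and \ref{sec:dep}, the rows $(X_i,Y_{i1},\ldots,Y_{im})$ are independent, and given $X_i=x$ the responses are independent with a common law of mean $\mu(x)$. This law may depend on $x$ in any measurable way. The error of an estimate $\hat S$ is $\Pi(\hat S\triangle S^0)$, and $\lambda$ denotes Lebesgue measure.

Fix a function $\psi$ with $\psi(0)=0$ such that $\psi(t)/t$ is positive and nondecreasing for $t>0$ and tends to infinity. The default is $\psi(t)=t\log(e+t)$. Put $\rho(M)=M/\psi(M)$. We use one of two tail conditions, the second of which implies the first.
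\begin{itemize}
\item[(T1)] $v(x)=E\{\psi(|Y|)\mid X=x\}$ is finite for $\Pi$-almost every $x$.
\item[(T2)] $E\psi(|Y|)<\infty$.
\end{itemize}

Let $u_n=(8\log n/n)^{1/2}$. Choose nested finite measurable partitions $\A_1,\A_2,\ldots$ of $\X$ that together generate its $\sigma$-field, and such that the number $K_n$ of cells in $\A_n$ satisfies $K_nu_n\to0$. Consecutive partitions may coincide. On $[0,1]^q$ one can use dyadic cubes with $K_n\asymp n^{1/3}$. Write $A_n(x)$ for the cell of $\A_n$ containing $x$, $N_A$ for the number of $X_1,\ldots,X_n$ in $A$, and
\[
r_A=nu_n/N_A,\qquad \bar r_n=2(K_nu_n)^{1/2}.
\]
Unions and minima over cells are always restricted to those with $N_A>0$. Finally, $\Pi_A=\Pi(\cdot\mid A)$ and $\Pi_Ag=\int g\,d\Pi_A$.

\subsection{Dose-Response Setting (Method 1)}
Let $m\ge2$. The product of two replicates is unbiased for $\mu(X_i)^2$, so the spread of $\mu$ within a cell can be estimated without any knowledge of the noise. For $M=1,\ldots,n$, let $[y]_M=\max\{-M,\min(y,M)\}$ and
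\begin{align*}
\hat a_A(M)&=\frac1{N_Am}\sum_{i:X_i\in A}\sum_j[Y_{ij}]_M,\\
\hat c_A(M)&=\frac1{N_Am(m-1)}\sum_{i:X_i\in A}\sum_{j\ne l}[Y_{ij}]_M[Y_{il}]_M.
\end{align*}
Put $\hat s_A(M)=\{\hat c_A(M)-\hat a_A(M)^2\}_+^{1/2}$ and $e_A=r_A+4r_A^{1/2}$. Writing $[a\pm b]$ for $[a-b,a+b]$, define for integers $k\ge0$
\[
I_A(M,k)=\bigl[\hat a_A(M)\pm\{2\hat s_A(M)+Me_A+k\rho(M)\}\bigr].
\]
The last term allows for the bias due to truncation. Its size is unknown and need not be bounded, or even integrable, over any cell. We let $\hat k_A$ be the least $k$ for which $I_A(1,k),\ldots,I_A(n,k)$ have a common point, and set
\[
J_A=\bigcap_{M=1}^nI_A(M,\hat k_A),\qquad L_A=\min J_A.
\]
Restricting $k$ to the integers is what allows it to be identified exactly in the limit. Given an estimator $\hat\tau$ of the baseline value, our estimate is
\begin{equation}\label{eq:S1}
\hat S_{m,n}=\bigcup\{A\in\A_n:L_A\le\hat\tau\}.
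\end{equation}

Call $\hat\tau$ \emph{consistent from above} if $P(\tau_0\le\hat\tau\le\tau_0+\eta)\to1$ for every $\eta>0$. Call it \emph{strongly} so if, with probability one, $\hat\tau\to\tau_0$ and $\hat\tau\ge\tau_0$ for all large $n$. It may be computed from the same data.

\begin{theorem}\label{th:one}
Suppose that $m\ge2$, that \textup{(T1)} holds and that $\hat\tau$ is consistent from above. Then $\Pi(\hat S_{m,n}\triangle S^0)\to0$ in probability as $n\to\infty$. The convergence is almost sure if $\hat\tau$ is strongly consistent from above. In the threshold model with a positive design density, $\hat d_{m,n}=\lambda(\hat S_{m,n})$ converges to $d^0$ in the same sense.
\end{theorem}

\begin{remark}
The theorem covers every model in Theorem 1 of \citet{MSBM11}. Finite conditional variances give (T1) for the default $\psi$. If $m\to\infty$ and $m^{1/2}(\tilde\tau-\tau_0)=o_p(1)$, then $\tilde\tau+m^{-1/2}$ is consistent from above.
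\end{remark}

\subsection{Standard Regression Setting (Method 2)}\label{sec:m2}
Now let $m=1$, write $Y_i=\mu(X_i)+\epsilon_i$, and assume only the following.
\begin{itemize}
\item[(E)] The sequence $(\epsilon_i)$ is independent of the sequence $(X_i)$. With probability one, the empirical distributions of $\epsilon_1,\ldots,\epsilon_n$, $n\ge1$, form a tight sequence.
\end{itemize}
The second part holds for independent errors with any common law. The errors need not be centered, so $\tau_0$ is not identified, but $S^0$ is.

If three quarters of a cell $A$ lie in $S^0$, the law of $\mu(X)-\tau_0$ on $A$ has a large atom at zero, and so has a convolution inverse supported on $[0,\infty)$. The law of all the responses is then the law of the responses in $A$ convolved with a signed measure on $[0,\infty)$. We test for the existence of this measure. For a finite signed measure $\gamma$, write $\varphi_\gamma(t)=\int e^{\ii ts}\gamma(ds)$. Let $\Gamma$ be the set of signed measures on $[0,\infty)$ of total variation at most 2, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. Define
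\[
\hat\varphi_A(t)=\frac1{N_A}\sum_{i:X_i\in A}e^{\ii tY_i},\qquad
T_A=\inf_{\gamma\in\Gamma}\|\hat\varphi_{\X}-\hat\varphi_A\varphi_\gamma\|.
\]
This is a convex problem. The infimum may be taken over finitely supported measures with rational atoms and weights, so $T_A$ is measurable. Our $p$-values and estimate are
\[
p_A=2\exp\biggl\{-\frac12\Bigl(\frac{N_AT_A}{3n^{1/2}}-2\Bigr)_+^2\biggr\},\qquad
\hat S_n=\bigcup\{A\in\A_n:p_A\ge2n^{-4}\}.
\]

\begin{theorem}\label{th:two}
Under \textup{(E)}, $\Pi(\hat S_n\triangle S^0)\to0$ almost surely. Moreover, for every $n$, every $\alpha\in(0,1)$ and every cell with $\Pi_A(S^0)\ge3/4$, we have $P(N_A>0,\ p_A<\alpha)\le\alpha$.
\end{theorem}

\subsection{Estimators of $\tau_0$}
Method 1 asks only for an upper bound on $\tau_0$ that becomes tight. Every cell mean of $\mu$ is an upper bound. Accordingly, let $M_n=\lceil n^{1/4}\rceil$, $\eta_n=\rho(M_n)^{1/2}+M_nu_n$ and
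\begin{equation}\label{eq:tau}
\hat\tau=\min\bigl\{\hat a_A(M_n)+n\eta_n/N_A:\ A\in\A_1\cup\cdots\cup\A_n\bigr\}.
\end{equation}

\begin{theorem}\label{th:tau}
Under \textup{(T2)}, for any $m\ge1$, the estimator \eqref{eq:tau} is strongly consistent from above. Hence, for $m\ge2$, condition \textup{(T2)} alone implies that \eqref{eq:S1}, with this $\hat\tau$, satisfies $\Pi(\hat S_{m,n}\triangle S^0)\to0$ almost surely.
\end{theorem}

No part of $S^0$ needs to be known, the errors may be heteroscedastic, and $\mu$ may have infinitely many other flat stretches, with levels accumulating at $\tau_0$.

\subsection{To replicate or not to replicate}
It remains to consider single responses whose error law varies with the covariate. For every measurable $S$, we have $\Pi_{A_n(x)}(S^c)\to0$ at almost every $x\in S$. Say that a family $\mathcal S$ of measurable sets has a \emph{common density rate} if there is one positive sequence $\delta_n\to0$ such that
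\begin{equation}\label{eq:rate}
\Pi\{x\in S:\Pi_{A_n(x)}(S^c)>\delta_n\}\to0\quad\text{for each }S\in\mathcal S.
\end{equation}
Given such a sequence, let $B_n=\lceil(\delta_n+\bar r_n)^{-1/2}\rceil$, take $\hat\tau$ from \eqref{eq:tau}, and put
\[
L'_A=\hat a_A(B_n)-B_n(r_A+2\delta_n)-\rho(B_n)^{1/2},\qquad
\hat S'_n=\bigcup\{A\in\A_n:L'_A\le\hat\tau\}.
\]

\begin{theorem}\label{th:iff}
Let $m=1$, and fix $\Pi$ and a family $\mathcal S$.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:rate} holds. In every model satisfying \textup{(T2)}, $\Pi(\hat S'_n\setminus S^0)\to0$ almost surely. If $S^0\in\mathcal S$, then also $\Pi(S^0\setminus\hat S'_n)\to0$ almost surely.
\item[(ii)] Conversely, let $\Pi$ have no atoms. Suppose that some estimator $\tilde S_n$ satisfies $\Pi(\tilde S_n\setminus S^0)=o_p(1)$ in every model with binary responses, and $\Pi(S^0\setminus\tilde S_n)=o_p(1)$ in those with $S^0\in\mathcal S$. Then $\mathcal S$ has a common density rate.
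\end{enumerate}
\end{theorem}

\begin{remark}
When the cells shrink in diameter, a set with $\Pi$-null boundary satisfies \eqref{eq:rate} for every positive sequence $\delta_n$. This accounts for the known consistency results for intervals and convex sets with $m=1$. A family that is totally bounded for the distance $\Pi(S\triangle S')$ also qualifies: $b_n=\sup_{S\in\mathcal S}\int|\Pi_{A_n(x)}(S)-1_S(x)|\,\Pi(dx)$ tends to zero, and Markov's inequality allows $\delta_n=b_n^{1/2}+1/n$.
\end{remark}

We next show that the hypotheses of Theorem~\ref{th:one} are needed. An estimator is called consistent over a class if it converges in probability to its target under each member of the class. No uniformity is demanded, so these statements go beyond the failure of uniform consistency noted by \citet{MSBM11}. Write $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$.

\begin{theorem}\label{th:no}
Let $X$ be uniform on $[0,1]$, and consider only continuous $\mu$. No estimator of $d^0$ is consistent over any one of the following classes of threshold models:
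\begin{enumerate}
\item[(a)] $m=1$, $\tau_0=0$, and $0<\sigma^2(x)<\infty$ for all $x$;
\item[(b)] $m=m_n$ is any given sequence, $\tau_0=0$, and $\sup_xE(|Y|\mid X=x)<\infty$;
\item[(c)] $m=m_n$ is any given sequence, $\tau_0$ is unknown, and $0<\sigma^2(x)<\infty$ for all $x$.
\end{enumerate}
Further, no estimator of $S^0$ is consistent over the following class:
\begin{enumerate}
\item[(d)] $m=1$, the responses are binary, $1/2\le\mu\le3/4$, and $\mu=1/2$ on $[0,1/2]$.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (c) concern, in turn, the second replicate, the function $\psi$ and the estimator $\hat\tau$. Part (c) also shows that (T2) cannot be weakened to (T1) in Theorem~\ref{th:tau}. Part (d) shows that the independence of errors and covariates in Theorem~\ref{th:two} cannot be traded for boundedness of the errors.

\subsection{Extension to Dependent Data}\label{sec:dep}
Theorem~\ref{th:two} is proved conditionally on the errors, so it applies unchanged to dependent errors. Let $(\epsilon_i)$ be strictly stationary, with invariant $\sigma$-field $\mathcal I$. By the ergodic theorem, $n^{-1}\sum_{i\le n}1(|\epsilon_i|>C)\to P(|\epsilon_1|>C\mid\mathcal I)$ almost surely, and the limit decreases to zero as $C\to\infty$ through the integers. Thus every stationary sequence independent of the covariates satisfies (E), however long its memory and heavy its tails. The argument relies on the randomness of the design, and does not cover a trend observed at fixed times.

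\section{Extensions}
\emph{(i) Unequal replicates:} Suppose that $X_i$ receives a nonrandom number $m_i$ of responses. Method 1 can be applied to the first two responses at those covariate values with $m_i\ge2$. Consistency in probability then needs only the number of such values to tend to infinity, however small their proportion.

\emph{(ii) Departures in both directions:} Lemma~\ref{lem:key} in the Appendix does not use a lower bound on $\mu$. For any given level $t$, when $m\ge2$ and (T1) holds, it shows that $\bigcup\{A:t\in J_A\}$ and $\bigcup\{A:L_A\le t\}$ are almost surely consistent for $\{\mu=t\}$ and $\{\mu\le t\}$. Level sets with flat parts can thus be estimated without smoothness or margin conditions.

\emph{(iii) Retaining known rates:} The guarantee of Theorem~\ref{th:tau} can be added to an existing threshold estimator $\tilde d$ without changing its behavior at a cusp. Take $\X=[0,1]$, $m\ge2$, dyadic partitions with $K_n\asymp n^{1/3}$, the default $\psi$, and $\hat\tau$ from \eqref{eq:tau}. Let $\check S=[0,\tilde d]$ if $\lambda(\hat S_{m,n}\triangle[0,\tilde d])\le1/\log\log n$, and let $\check S=\hat S_{m,n}$ otherwise.

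\begin{prop}\label{prop:hybrid}
If $\Pi$ has a density and \textup{(T2)} holds, then $\Pi(\check S\triangle S^0)\to0$ almost surely. Suppose further that the density is bounded away from zero, $\sigma^2$ is bounded, $\mu$ is H\"older continuous, and the threshold model holds with $\mu(x)-\tau_0\ge c(x-d^0)_+^p$ for some $c,p>0$. If $\tilde d-d^0=o_p(1/\log\log n)$, then $P(\check S=[0,\tilde d])\to1$.
\end{prop}

\section{Concluding Discussion}
For consistency alone, a growing number of replicates, continuity of the regression function and a known shape of the baseline region can all be dispensed with. A second response at each covariate value is enough, and so is independence of the errors from the covariates.

We make no claim about rates over the unrestricted classes studied here. The critical values were chosen to keep the proofs short and are conservative, and we have not examined the procedures numerically. Two questions are left open. The proof of Theorem~\ref{th:two} uses the fact that $\mu$ departs from its baseline in one direction, and we do not know whether a two-sided version holds for every error law. It would also be useful to have a counterpart of Theorem~\ref{th:iff} that characterizes the families of error laws, rather than of regions, for which single responses suffice.

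\appendix
\section*{Appendix}
\subsection*{Proofs}
We use three standard facts. By L\'evy's martingale theorem, $\Pi_{A_n(x)}g\to g(x)$ almost everywhere for integrable $g$, and also in $L^2(\Pi)$ for bounded $g$. By the inequality of \citet{H63}, an average of $n$ independent variables, each confined to an interval of length $2b$, differs from its mean by more than $bu_n$ with probability at most $2n^{-4}$. By the inequality of \citet{M89}, a function of $n$ independent variables that changes by at most $2/n$ when one of them is changed exceeds its mean by $zn^{-1/2}$ with probability at most $e^{-z^2/2}$.

Call $A\in\A_n$ \emph{heavy} if $\Pi(A)\ge(u_n/K_n)^{1/2}$, and let $\Lambda_n$ be the union of the other cells. Then $\Pi(\Lambda_n)\le\bar r_n/2\to0$. Throughout, $n\ge2$ is large enough that $K_n\le n$ and $\bar r_n\le1$. Cells with $\Pi(A)=0$ contain no data almost surely and are ignored. Put
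\[
\mu_M(x)=E([Y]_M\mid X=x),\quad a_A(M)=\Pi_A\mu_M,\quad s_A(M)^2=\Pi_A\mu_M^2-a_A(M)^2.
\]
Since $t\le\rho(M)\psi(t)$ for $t\ge M$,
\begin{equation}\label{eq:bias}
|\mu_M(x)-\mu(x)|\le\rho(M)v(x).
\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\Omega_n$ of probability at least $1-6n^{-2}$ on which $r_A\le\bar r_n$ for every heavy cell and, for all $M\le n$ and all $A\in\A_n$ with $N_A>0$,
\[
|\hat a_A(M)-a_A(M)|\le Mr_A\quad\text{and, if }m\ge2,\quad|\hat s_A(M)-s_A(M)|\le2Mr_A^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $Z_i$ be the average of $[Y_{ij}]_M$ over $j$, and $U_i$ the average of $[Y_{ij}]_M[Y_{il}]_M$ over $j\ne l$. Their conditional means are $\mu_M(X_i)$ and $\mu_M(X_i)^2$. Hence $1(X_i\in A)\{Z_i-a_A(M)\}$ and $1(X_i\in A)(U_i-\Pi_A\mu_M^2)$ are centered, and they lie in intervals of lengths $2M$ and $2M^2$. Apply Hoeffding's inequality to these variables and to $1(X_i\in A)$. Outside an event of probability at most $2K_n(2n+1)n^{-4}\le6n^{-2}$, for all $A$ and $M$,
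\[
|\hat a_A-a_A|\le Mr_A,\qquad|\hat c_A-\Pi_A\mu_M^2|\le M^2r_A,\qquad|N_A/n-\Pi(A)|\le u_n.
\]
The first two bounds give $|\hat s_A^2-s_A^2|\le3M^2r_A$, and hence the bound on $\hat s_A$. For a heavy cell $u_n/\Pi(A)\le\bar r_n/2\le1/2$, so the third gives $N_A/n\ge\Pi(A)/2$ and $r_A\le\bar r_n$.
\end{proof}

\begin{lemma}\label{lem:key}
Assume $m\ge2$ and \textup{(T1)}, and fix $\eta>0$ and $t\in\R$. For almost every $x$ there is a finite nonrandom $n_0(x)$, measurable in $x$ and not depending on $m$, with the following property. On $\Omega_n$, if $n\ge n_0(x)$ and $A=A_n(x)$ is heavy, then
\begin{enumerate}
\item[(i)] $J_A\subset(\mu(x)-\eta,\mu(x)+\eta)$;
\item[(ii)] $t\in J_A$ if $\mu(x)=t$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\Omega_n$, suppressing the argument $M$ of $a_A$ and $s_A$,
\begin{equation}\label{eq:sandwich}
[a_A\pm\{2s_A+k\rho(M)\}]\subset I_A(M,k)\subset[a_A\pm\{2s_A+k\rho(M)+2Me_A\}].
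\end{equation}
Define the measurable function
\[
k(z)=\min\{k\in\{0,1,\ldots\}:|\mu_M(z)-\mu(z)|\le k\rho(M)\text{ for all integers }M\ge1\},
\]
which is finite almost everywhere by \eqref{eq:bias}. By Chebyshev's inequality, the set $E_M=\{z\in A:|\mu_M(z)-a_A(M)|>2s_A(M)\}$ has $\Pi_A(E_M)\le1/4$. The first inclusion in \eqref{eq:sandwich} shows that
\begin{equation}\label{eq:cover}
z\in A\setminus E_M,\quad k(z)\le k\quad\Longrightarrow\quad\mu(z)\in I_A(M,k).
\end{equation}
If $\Pi_A\{k(\cdot)\le k\}>1/2$, then for any $M,M'\le n$ some $z\in A$ with $k(z)\le k$ avoids $E_M\cup E_{M'}$, so $I_A(M,k)$ meets $I_A(M',k)$. Finitely many intervals that meet pairwise have a common point. Therefore
\begin{equation}\label{eq:upper}
\Pi_A\{k(\cdot)\le k\}>1/2\quad\Longrightarrow\quad\hat k_A\le k.
\end{equation}

Apply L\'evy's theorem to countably many bounded functions. For almost every $x$, with $A=A_n(x)$, we obtain $a_A(M)\to\mu_M(x)$ and $s_A(M)\to0$ for every $M$. We also obtain $\Pi_A\{k(\cdot)=k(x)\}\to1$, and $\Pi_A\{\mu=t\}\to1$ if $\mu(x)=t$. Fix such an $x$ with $k(x)<\infty$. For heavy cells, $e_A$ in the outer interval of \eqref{eq:sandwich} may be replaced by $\bar r_n+4\bar r_n^{1/2}$. That interval is then nonrandom, and for fixed $M$ and $k$ its endpoints converge to $\mu_M(x)\pm k\rho(M)$.

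We claim that $\hat k_A=k(x)$ for large $n$. The inequality $\hat k_A\le k(x)$ follows from \eqref{eq:upper}. For the reverse, suppose that $k'=k(x)-1\ge0$. By minimality there is an $M$ with $|\mu_M(x)-\mu(x)|>k'\rho(M)$. Since $\mu_{M'}(x)\to\mu(x)$ and $\rho(M')\to0$ as $M'\to\infty$, there is an $M'$ with
\[
|\mu_M(x)-\mu_{M'}(x)|>k'\{\rho(M)+\rho(M')\}.
\]
For large $n$, the outer intervals for $(M,k')$ and $(M',k')$ are therefore disjoint. Hence $\hat k_A>k'$, which proves the claim.

For (i), choose $M$ with $2k(x)\rho(M)<\eta$. Then $[\mu_M(x)\pm k(x)\rho(M)]$ lies in $(\mu(x)-\eta,\mu(x)+\eta)$. For large $n$ so does $I_A\{M,k(x)\}$, which contains $J_A$. For (ii), take $n$ so large that $\Pi_A\{\mu=t,\ k(\cdot)=k(x)\}>1/4$. For each $M\le n$ this set has a point in $A\setminus E_M$, so $t\in I_A\{M,k(x)\}$ by \eqref{eq:cover}. By the claim, $t\in J_A$.

Take the least admissible $M$ and $M'$ at each step. Every requirement on $n$ is then an inequality between nonrandom measurable functions of $x$ that do not involve $m$. This gives $n_0(x)$.
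\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Apply Lemma~\ref{lem:key} with $t=\tau_0$, and work on $\Omega_n\cap\{\tau_0\le\hat\tau\le\tau_0+\eta\}$. Let $x\notin\Lambda_n$, $n_0(x)\le n$ and $A=A_n(x)$. If $x\in S^0$, then $L_A\le\tau_0\le\hat\tau$. If $\mu(x)>\tau_0+2\eta$, then $L_A>\tau_0+\eta\ge\hat\tau$. Thus
\[
\Pi(\hat S_{m,n}\triangle S^0)\le\Pi(\Lambda_n)+\Pi(n_0>n)+\Pi(\tau_0<\mu\le\tau_0+2\eta).
\]
The first two terms vanish as $n\to\infty$, and the third as $\eta\to0$. This proves convergence in probability. The almost sure statement follows because $\sum_nP(\Omega_n^c)<\infty$. In the threshold model, $|\hat d_{m,n}-d^0|\le\lambda(\hat S_{m,n}\triangle S^0)$, and $\lambda$ is absolutely continuous with respect to $\Pi$.
\end{proof}

For Method 2, let $\nu$ and $\nu_A$ be the laws of $\mu(X)-\tau_0$ under $\Pi$ and $\Pi_A$. They are supported on $[0,\infty)$, and $\nu[0,a)>0$ for every $a>0$ by the definition of $\tau_0$. For a law $F$ on $\R$ and a law $\xi$ on $[0,\infty)$, put
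\[
\Delta(F,\xi)=\inf_{\gamma\in\Gamma}\|\varphi_F(\varphi_\nu-\varphi_\xi\varphi_\gamma)\|.
\]

\begin{lemma}\label{lem:fourier}
\textup{(i)} If $\xi\{0\}\ge3/4$, then $\Delta(F,\xi)=0$. \textup{(ii)} If $(F_n)$ is tight and $\xi_n$ converges weakly to the point mass at some $a>0$, then $\liminf_n\Delta(F_n,\xi_n)>0$.
\end{lemma}
\begin{proof}
(i) Let $b=\xi\{0\}$, and let $\xi'$ be the restriction of $\xi$ to $(0,\infty)$. The series $b^{-1}\sum_{j\ge0}(-\xi'/b)^{*j}$ defines a convolution inverse of $\xi$ on $[0,\infty)$, of total variation at most $1/(2b-1)\le2$. Its convolution $\gamma$ with $\nu$ belongs to $\Gamma$ and satisfies $\xi*\gamma=\nu$.

(ii) Suppose not. Along a subsequence there are $\gamma_n\in\Gamma$ with $\|\varphi_{F_n}(\varphi_\nu-\varphi_{\xi_n}\varphi_{\gamma_n})\|\to0$. Passing to a further subsequence, $F_n$ converges weakly to a law $F$, and $\gamma_n$ converges to some $\gamma\in\Gamma$ in the weak-star topology of the dual of $C_0[0,\infty)$. For $h\in L^2[0,1]$, the function $s\mapsto\int_0^1e^{\ii ts}h(t)\,dt$ is in $C_0[0,\infty)$ by the Riemann--Lebesgue lemma. By Fubini's theorem, $\varphi_{\gamma_n}\to\varphi_\gamma$ weakly in $L^2[0,1]$. Also $|\varphi_{\gamma_n}|\le2$, while $\varphi_{F_n}$ and $\varphi_{\xi_n}$ converge boundedly and pointwise. Taking weak limits and using continuity,
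\[
\varphi_F(t)\{\varphi_\nu(t)-e^{\ii at}\varphi_\gamma(t)\}=0\quad(0\le t\le1).
\]
Let $\kappa$ be $\nu$ minus the translate of $\gamma$ by $a$. As $\varphi_F$ has no zero near the origin, $\varphi_\kappa$ vanishes on an interval. Since $\kappa$ is supported on $[0,\infty)$, $\varphi_\kappa$ extends to a function that is continuous on the closed upper half-plane and analytic in its interior. By Schwarz reflection and the identity theorem, it vanishes identically, so $\kappa=0$. But $\kappa[0,a)=\nu[0,a)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Condition on the errors. Let $F_n$ be the empirical law of $\tau_0+\epsilon_i$, $i\le n$; the sequence $(F_n)$ is now nonrandom and may be assumed tight. For a cell $A$, or for $A=\X$, let $\varphi_A=\varphi_{F_n}\varphi_{\nu_A}$ and
\[
W_A(t)=\frac{N_A}n\{\hat\varphi_A(t)-\varphi_A(t)\}=\frac1n\sum_{i=1}^n1(X_i\in A)\{e^{\ii tY_i}-\varphi_A(t)\}.
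\]
The summands are independent and bounded by 2. The $i$th has mean $\Pi(A)\varphi_{\nu_A}(t)\{e^{\ii t(\tau_0+\epsilon_i)}-\varphi_{F_n}(t)\}$, and these means add up to zero. Hence $E\|W_A\|^2\le4/n$. Changing one $X_i$ changes $\|W_A\|$ by at most $2/n$. With $t_A(z)=(2+z)n^{1/2}/N_A$, McDiarmid's inequality gives
\begin{equation}\label{eq:mcd}
P\{N_A>0,\ \|\hat\varphi_A-\varphi_A\|>t_A(z)\}\le e^{-z^2/2}\quad(z>0).
\end{equation}
If the event in \eqref{eq:mcd} occurs neither for $A$ nor for $\X$, and $N_A>0$, then $|\varphi_\gamma|\le2$ implies
\begin{equation}\label{eq:T}
|T_A-\Delta(F_n,\nu_A)|\le t_{\X}(z)+2t_A(z)\le3t_A(z).
\end{equation}
Note that $p_A\ge2e^{-z^2/2}$ exactly when $T_A\le3t_A(z)$. If $\Pi_A(S^0)\ge3/4$, then $\Delta(F_n,\nu_A)=0$ by Lemma~\ref{lem:fourier}(i). Choosing $z$ with $2e^{-z^2/2}=\alpha$ proves the second assertion.

Now take $z=(8\log n)^{1/2}$, so that $e^{-z^2/2}=n^{-4}$ and $t_A(z)\le2r_A$. By the Borel--Cantelli lemma, almost surely for all large $n$, \eqref{eq:T} holds for all cells with $N_A>0$. Likewise $r_A\le\bar r_n$ for all heavy cells, since this part of Lemma~\ref{lem:event} involves only the design. For almost every $x\in S^0$ we eventually have $\Pi_{A_n(x)}(S^0)\ge3/4$, and then $x\in\hat S_n\cup\Lambda_n$. For almost every $x\notin S^0$, L\'evy's theorem, applied to $1(\mu-\tau_0\le y)$ for rational $y$, shows that $\nu_{A_n(x)}$ converges weakly to the point mass at $\mu(x)-\tau_0>0$. By Lemma~\ref{lem:fourier}(ii), eventually $\Delta(F_n,\nu_{A_n(x)})>12\bar r_n$, and then $x\notin\hat S_n\setminus\Lambda_n$ by \eqref{eq:T}. So the indicator of $(\hat S_n\triangle S^0)\setminus\Lambda_n$ tends to zero almost everywhere, and dominated convergence completes the proof.
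\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tau}]
Let $V=E\psi(|Y|)$ and $D_A=(N_A/n)\{\hat a_A(M_n)-\tau_0\}$, with $D_A=0$ if $N_A=0$. Once $M_n\ge|\tau_0|$, this is an average of $n$ independent variables in an interval of length $2M_n$. There are at most $n^2$ cells in \eqref{eq:tau}. By Hoeffding's inequality, \eqref{eq:bias} and the Borel--Cantelli lemma, almost surely for all large $n$ and all these cells,
\[
\Bigl|D_A-\int_A(\mu-\tau_0)\,d\Pi\Bigr|\le M_nu_n+V\rho(M_n)\le\eta_n-\rho(M_n)^{1/2}/2.
\]
The integral is nonnegative, and $\hat\tau-\tau_0=\min_A(n/N_A)(D_A+\eta_n)$. Hence, for any fixed cell $A$ of positive probability and all large $n$,
\begin{equation}\label{eq:taubound}
\rho(M_n)^{1/2}/2\le\hat\tau-\tau_0\le\frac n{N_A}\Bigl\{\int_A(\mu-\tau_0)\,d\Pi+2\eta_n\Bigr\}.
\end{equation}
The right side tends to $\Pi_A\mu-\tau_0$ almost surely. Under (T2), $\mu$ is integrable, so L\'evy's theorem shows that the infimum of $\Pi_A\mu$ over the countably many cells is $\tau_0$.
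\end{proof}

The converse results rest on the fact that single responses cannot distinguish fine oscillation in $x$ from randomization at each $x$.

\begin{lemma}\label{lem:weak}
Let $m=1$, and let $G_0$ and $G_1$ be Markov kernels. For measurable $h:\X\to[0,1]$, let $Y$ have conditional law $\{1-h(x)\}G_0(x)+h(x)G_1(x)$. For fixed $n$, the expectation of any bounded statistic is sequentially continuous in $h$ for the weak topology of $L^2(\Pi)$.
\end{lemma}
\begin{proof}
The expectation is a finite sum of terms $\int H(x_1,\ldots,x_n)\prod_{i\in J}h(x_i)\,d\Pi^n$, with $H$ bounded and $J\subset\{1,\ldots,n\}$. Such a term is weakly continuous when $H$ is a product of functions of one variable. The span of these products is dense in $L^2(\Pi^n)$, and $|h|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
(i) Work on $\Omega_n$, with $A=A_n(x)$ heavy. We have $B_n\to\infty$, $B_n(\bar r_n+\delta_n)\to0$ and, for large $n$, $|\tau_0|\le B_n\le n$. For almost every $x$, $\Pi_Av\to v(x)<\infty$ and $\Pi_A\mu\to\mu(x)$. By \eqref{eq:bias} and Lemma~\ref{lem:event}, $L'_A\to\mu(x)$. If also $\Pi_A(S^0)\ge1-\delta_n$, then splitting $A$ into its parts inside and outside $S^0$ gives
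\[
a_A(B_n)-\tau_0\le\rho(B_n)\Pi_Av+2B_n\delta_n.
\]
Thus $L'_A\le\tau_0$ as soon as $\rho(B_n)^{1/2}\Pi_Av\le1$. Both assertions now follow from Theorem~\ref{th:tau} as in the proof of Theorem~\ref{th:one}. For the second, the set in \eqref{eq:rate} is added to the exceptional set $\Lambda_n$.

(ii) Null sets satisfy \eqref{eq:rate} trivially and may be removed from $\mathcal S$. For measurable $g:\X\to[0,1]$, let $E_g$ refer to binary responses with $\mu=1/2+g/4$, and let $S(g)=\{g=\operatorname{ess\,inf}g\}$. Fix a measurable injection $w:\X\to[1/2,1]$. For rational $\alpha>0$, an integer $N$ and a finite union $R$ of cells, let $\mathcal S(\alpha,N,R)$ consist of those $S\in\mathcal S$ for which $\Pi(S\triangle R)\le\alpha$ and
\begin{equation}\label{eq:class}
E_g\Pi(R\setminus\tilde S_n)\le2\alpha\quad\text{for all }n\ge N
\end{equation}
holds both for $g=1_{S^c}$ and for $g=w1_{S^c}$. Both functions have $S(g)=S$. Hence, for each $\alpha$, these countably many classes cover $\mathcal S$. Fix one of them.

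Suppose that $S_l$ belong to the class and $1_{S_l^c}\to g$ weakly. We claim that
\begin{equation}\label{eq:zero}
\Pi(R\cap\{g>0\})\le4\alpha.
\end{equation}
By Lemma~\ref{lem:weak}, \eqref{eq:class} holds for $g$ and for $wg$. Since $E_g\Pi\{\tilde S_n\setminus S(g)\}\to0$, it follows that $\Pi\{R\setminus S(g)\}\le2\alpha$. Likewise $\Pi\{R\setminus S(wg)\}\le2\alpha$. If $\operatorname{ess\,inf}g=0$, the first bound gives \eqref{eq:zero}. Otherwise $w$ is constant on $S(g)\cap S(wg)$, so this set is null and $\Pi(R)\le4\alpha$. This proves the claim.

Next we show that, for each $\delta>0$ and all large $n$,
\begin{equation}\label{eq:unif}
\Pi\{x\in R:\Pi_{A_n(x)}(S^c)>\delta\}\le5\alpha\quad\text{for all }S\in\mathcal S(\alpha,N,R).
\end{equation}
If not, take $n_l\to\infty$ and sets $S_l$ that violate it, and put $g_l(x)=\Pi_{A_{n_l}(x)}(S_l^c)$. By weak compactness we may assume that $1_{S_l^c}\to g$ weakly. Let $Z=\{g=0\}$. Conditional expectation is self-adjoint and $\Pi_{A_n(\cdot)}(Z)\to1_Z$ in $L^2(\Pi)$, so
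\[
\int_Zg_l\,d\Pi=\int1_{S_l^c}(x)\,\Pi_{A_{n_l}(x)}(Z)\,\Pi(dx)\to\int_Zg\,d\Pi=0.
\]
Markov's inequality and \eqref{eq:zero} give $\limsup_l\Pi(R\cap\{g_l>\delta\})\le4\alpha$, a contradiction.

Each class therefore has a positive sequence, tending to zero, that can replace $\delta$ in \eqref{eq:unif} for all large $n$. Enumerate these sequences as $\delta_n^{(j)}$, $j\ge1$. Put $\delta_n=\max_{j\le j_n}\delta_n^{(j)}$, where $j_n\to\infty$ so slowly that $\delta_n\to0$. For every $S\in\mathcal S$ and every $\alpha$, the upper limit of the left side of \eqref{eq:rate} is at most $6\alpha$. Hence \eqref{eq:rate} holds.
\end{proof}

\begin{lemma}\label{lem:baire}
Let $\hat\vartheta_n\in[0,1]$ estimate a parameter $\vartheta$ over a class of models, and let $\Psi_n$ denote its expectation. Let $c'<c$. Suppose that a nonempty complete metric space $\Theta$ indexes members of the class with $\vartheta\ge c$, and that each $\Psi_n$ is continuous on $\Theta$. Suppose also that, for every nonempty open $U\subset\Theta$, there are $\theta_l\in U$ and a member $\theta'$ of the class with $\vartheta\le c'$ such that $\Psi_n(\theta_l)\to\Psi_n(\theta')$ as $l\to\infty$, for every $n$. Then $\hat\vartheta_n$ is not consistent over the class.
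\end{lemma}
\begin{proof}
Otherwise the closed sets $\{\theta:\Psi_n(\theta)\ge(c+c')/2\text{ for all }n\ge N\}$ cover $\Theta$. By Baire's theorem, one of them contains a nonempty open set $U$. The corresponding $\theta'$ has $\Psi_n(\theta')\ge(c+c')/2$ for all $n\ge N$, which contradicts consistency at $\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
Let $Q_l$ put mass $l/(l+1)$ at 1 and mass $1/(l+1)$ at $-l$, and let $Q_\infty$ be the point mass at 1. For finite $l\ge1$, the law $Q_l$ is centered, has first absolute moment at most 2, and is within total variation distance $1/(l+1)$ of $Q_\infty$. Put $\mu_0(x)=(x-2/3)_+$ and $\zeta(x)=(x-1/3)_+$. In (a)--(c), we let $Y=\mu_0(X)+W$ and specify the conditional law of $W$. When this law is centered, $d^0=2/3$. We may assume that the estimator takes values in $[0,1]$, and we apply Lemma~\ref{lem:baire} with $\vartheta=d^0$, $c=2/3$ and $c'=1/3$.

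(a) Let $\Theta$ consist of the measurable maps $\theta$ from $[0,1]$ to the finitely supported, centered, nondegenerate laws on the integers. Give $W$ the conditional law $\theta(x)$, and use the distance $\lambda\{x:\theta(x)\ne\tilde\theta(x)\}$, identifying maps at distance zero. This space is complete, because along a fast Cauchy subsequence the value at almost every $x$ is eventually constant. Each $\Psi_n$ is $n$-Lipschitz on it.

Let $U$ contain the closed ball of radius $\delta\in(0,1/3)$ about $\theta$. Put $D_l=\{x:lx-\lfloor lx\rfloor<\delta\zeta(x)\}$, so that $\lambda(D_l)\le\delta$ and $1_{D_l}\to\delta\zeta$ weakly. Let $\theta_l\in U$ equal $Q_l$ on $D_l$ and $\theta$ elsewhere. Replacing $Q_l$ by $Q_\infty$ on $D_l$ changes $\Psi_n$ by at most $n/(l+1)$. Lemma~\ref{lem:weak} then gives $\Psi_n(\theta_l)\to\Psi_n(\theta')$, where
\[
\theta'(x)=\{1-\delta\zeta(x)\}\theta(x)+\delta\zeta(x)Q_\infty.
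\]
This model has positive finite conditional variances and regression function $\mu_0+\delta\zeta$. Its baseline value is 0 and its threshold is $1/3$.

(b) Let $\Theta$ consist of the centered laws $Q$ on the integers, with the complete metric $\sum_z(1+|z|)\,|Q\{z\}-\tilde Q\{z\}|$. Give $W$ the conditional law $\{1-\zeta(x)\}Q_1+\zeta(x)Q$. As there are $nm_n<\infty$ responses, $\Psi_n$ is continuous in $Q$ for the total variation distance, whether or not $Q$ is centered. If $Q\in U$ and $\delta>0$ is small, then $(1-\delta)Q+\delta Q_l\in U$ for all finite $l$. These laws converge in total variation to $(1-\delta)Q+\delta Q_\infty$. The limit model belongs to the class and again has regression function $\mu_0+\delta\zeta$.

(c) Take $\Theta$, $\theta$ and $\delta$ as in (a); $\Psi_n$ is $n$-Lipschitz for any $m$. Let $b$ equal $1/2$ on $[0,\delta/2]$, vanish on $[\delta,1]$, and be linear in between. Let $Q_l^-$ be the reflection of $Q_l$ in the origin. Define $\theta_l(x)=\{1-b(x)\}Q_1+b(x)Q_l^-$ for $x\le\delta$, and $\theta_l(x)=\theta(x)$ elsewhere. Then $\theta_l\in U$ for finite $l$, and $|\Psi_n(\theta_l)-\Psi_n(\theta_\infty)|\le nm_n/(l+1)$. The model $\theta_\infty$ belongs to the class. It has regression function $\mu_0-b$, baseline value $-1/2$ and threshold $\delta/2$.

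(d) A consistent estimator of $S^0$ would give one of $\vartheta=\lambda(S^0)$. Write $\mu=1/2+g/4$, and let $\Theta$ consist of the continuous $g:[0,1]\to[0,1]$ that vanish on $[0,1/2]$ and have $\lambda(g=0)\ge3/4$. By the reverse Fatou lemma, $\Theta$ is closed under uniform convergence, so it is complete for the supremum norm. Each $\Psi_n$ is continuous by Lemma~\ref{lem:weak}.

Let $U$ contain the closed ball of radius $\delta\in(0,1)$ about $g$, and put $g_0=(g-\delta)_+$. Either $g\equiv0$ or $\{0<g<\delta\}$ is a nonempty open set. In both cases $\beta=\lambda(g_0=0)-3/4>0$. Choose a continuous function $\chi:\R\to[0,1]$ of period 1, with $\bar\chi=\int_0^1\chi>0$ and $\lambda\{x\in[0,1]:\chi(x)>0\}\le\beta$. The functions $g_0(x)+\delta(x-1/2)_+\chi(lx)$, $l\ge1$, belong to $U$. They converge weakly to $g_0(x)+\delta\bar\chi\,(x-1/2)_+$, whose zero set is $[0,1/2]$. Apply Lemmas~\ref{lem:weak} and \ref{lem:baire} with $c=3/4$ and $c'=1/2$.
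\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hybrid}]
The first assertion follows from Theorem~\ref{th:tau}, since $\lambda(\check S\triangle\hat S_{m,n})\to0$. Under the further assumptions $v$ is bounded, so $k(\cdot)\le k_0$ for an integer $k_0$, and all cells are heavy for large $n$. On $\Omega_n$, \eqref{eq:upper} gives $\hat k_A\le k_0$ for every cell. Let $\omega_n$ be the largest oscillation of $\mu$ on a cell; it decays polynomially. For $x\in A$, both $|a_A(M)-\mu(x)|$ and $s_A(M)$ are at most $\omega_n+k_0\rho(M)$. Also $e_A=O(n^{-1/25})$. Taking $M=\lceil n^{1/50}\rceil$ in \eqref{eq:sandwich} yields
\[
\sup_x|L_{A_n(x)}-\mu(x)|=O(1/\log n).
\]
Apply \eqref{eq:taubound} with a fixed cell inside $[0,d^0]$. Almost surely, $\hat\tau-\tau_0$ eventually lies between two positive multiples of $(\log n)^{-1/2}$. Hence, for a constant $C$, eventually
\[
[0,d^0]\subset\hat S_{m,n}\subset[0,d^0+C(\log n)^{-1/(2p)}].
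\]
Thus $\lambda(\hat S_{m,n}\triangle[0,\tilde d])=o_p(1/\log\log n)$, as required.
\end{proof}

\end{document}
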